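\documentclass{amsart}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Telescoping Sums and Explicit Matrix Multiplication Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Moosbauer and Poole found by computer search that, over any field, $5\times5$
  matrices can be multiplied with $93$ multiplications and $6\times6$ matrices
  with $153$.  We give a short proof of both bounds that needs no computer and
  no table of coefficients.  They are two cases of one explicit identity over
  $\Z$, which multiplies an $n\times m$ matrix by an $m\times p$ matrix over
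  any ring with $nmp-\lceil (n-1)(m-1)(p-1)/2\rceil$ multiplications.  The
  identity is a form of Pan's trilinear aggregation in which all correction
  terms telescope to zero.  It also gives $235$ multiplications for $7\times7$
  matrices.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

How many multiplications does it take to compute the product of two small
matrices?  Strassen~\cite{st} showed that seven suffice in the $2\times2$ case.
His scheme, the rectangular schemes of Hopcroft and Kerr~\cite{hk} and
Laderman's $3\times3$ scheme~\cite{la} can all be checked by hand.  Most later
bounds for small formats come from computer searches, for example by numerical
optimization~\cite{sm}, by reinforcement learning~\cite{fbh} or by random walks
in flip graphs~\cite{km}.

Moosbauer and Poole~\cite{mp} added symmetry constraints to the flip graph
method and obtained the bounds $93$ for $5\times5$ matrices and $153$ for
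$6\times6$ matrices, over arbitrary fields.  They found their schemes over $F_2$
and lifted them to $\Z$.  The proof of the bounds consists of the resulting
lists of coefficients, which have to satisfy $5^6$ and $6^6$ cubic equations,
respectively.  Kauers and Wood~\cite{kw} used these schemes as starting points
for searches in rectangular formats, and Kauers, Moosbauer and Wood~\cite{kmw}
exploited the structure of the $6\times6$ scheme in recursive algorithms.  We
know of no earlier proof of either bound that does without a machine-generated
list.

A different approach is Pan's trilinear aggregation~\cite{pa80,pa82,pa18}, which
gives formulas for infinitely many sizes.  In its simplest form, one
multiplication covers two terms of the matrix product, and the unwanted cross
terms are removed by a quadratic number of corrections.  Some corrections can be
avoided by adding a row and a column to the matrices so that certain sums
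vanish; see~\cite{pa82} and, for recent developments, \cite{sz,sb}.  At sizes
$5$ and $6$, the overhead of these constructions has outweighed their
advantages.

In this paper we arrange Pan's aggregation so that no corrections are needed.
We obtain a scheme for multiplying an $n\times m$ matrix by an $m\times p$
matrix with
\begin{equation}\label{eq:bound}
  r(n,m,p)=nmp-\Big\lceil\frac{(n-1)(m-1)(p-1)}{2}\Big\rceil
\end{equation}
multiplications, for all $n,m,p\geq1$ and over every ring.  Since
\begin{equation*}
  r(5,5,5)=125-32=93\qquad\text{and}\qquad r(6,6,6)=216-63=153,
\end{equation*}
this contains the main result of~\cite{mp}.  The proof is self-contained and
uses only telescoping sums and a count of lattice points.  In particular, it
needs neither flips nor lifting.

Two ingredients are classical.  The aggregation identity~\eqref{eq:pan} and the
idea of cancelling its cross terms by vanishing sums are due to Pan.
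Lemma~\ref{lem:ramps} is a discrete version of the fact that the integral of a
Jacobian determinant depends only on boundary values.  Differences of $n+1$
vectors in dimension $n$, which we use throughout, also underlie the
construction of Grochow and Moore~\cite{gm}.  The expression~\eqref{eq:bound}
was suggested by the ranks reported in~\cite{mp,kw}.  Our contribution is the
choice of the linear forms and of the region over which they are summed.

\section{Matrix Multiplication and Trilinear Aggregation}\label{sec:matr-mult}

Let $n,m,p\geq1$, and let $A$, $B$ and $C$ be matrices of commuting
indeterminates, of sizes $n\times m$, $m\times p$ and $p\times n$.

\begin{definition}
  An $(n,m,p)$ matrix multiplication scheme of rank $r$ over $\Z$ is an identity
  \begin{equation*}
    \tr(ABC)=\sum_{\ell=1}^{r}\alpha_\ell\,\beta_\ell\,\gamma_\ell,
  \end{equation*}
  where $\alpha_\ell$, $\beta_\ell$ and $\gamma_\ell$ are linear forms with
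  integer coefficients in the entries of $A$, $B$ and $C$, respectively.
\end{definition}

Comparing the coefficients of $c_{k,i}$ expresses the entry $(AB)_{i,k}$ as an
integer combination of the $r$ products $\alpha_\ell\beta_\ell$.  In every
monomial of this expression the entry of $A$ stands to the left of the entry of
$B$.  It therefore remains valid when the entries are taken from any ring,
commutative or not.  In particular, the matrix multiplication tensor has rank at
most $r$ over every field.

Pan's aggregation of two products rests on the following expansion.  If
$\alpha=\alpha_1+\alpha_2$, $\beta=\beta_1+\beta_2$ and
$\gamma=\gamma_1+\gamma_2$, then
\begin{equation}\label{eq:pan}
  \alpha\beta\gamma=\alpha_1\beta_1\gamma_1+\alpha_2\beta_2\gamma_2
  +\alpha_1\beta_2\gamma+\beta_1\gamma_2\alpha+\gamma_1\alpha_2\beta.
\end{equation}
We will sum~\eqref{eq:pan} over a set of points $(i,j,k)$.  If $\alpha_1\beta_2$
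does not depend on $k$ and $\gamma$ is a difference with respect to $k$, then
the sum of the terms $\alpha_1\beta_2\gamma$ telescopes.  The same goes for the
other two cross terms.

\section{The Scheme}\label{sec:scheme}

For a dimension $d\geq1$, let $e_1,\ldots,e_d$ be the standard basis of $\Z^d$,
written as columns.  Put $f_s=e_1+\cdots+e_s$ for $1\leq s\leq d$ and
$e_0=f_0=0$.  Extend both sequences to all $s\in\Z$ with period $d+1$, and define
\begin{equation*}
  u(s,t)=f_s-f_{-t},\qquad v(s,t)=e_s-e_{-t}.
\end{equation*}
By periodicity,
\begin{equation}\label{eq:vanish}
  u(s,t)=v(s,t)=0\qquad\text{if } s+t\in\{0,d+1\}.
\end{equation}
We leave $d$ out of the notation.  The dimension of a vector, and with it the
period, is always determined by the matrix that the vector multiplies.

\begin{definition}\label{def:scheme}
  For $(i,j,k)\in\Z^3$ let
  \begin{alignat*}{2}
    F(i,j,k)&=u(i,k)^{\T}A\,v(j,i),&\qquad \alpha&=F(i,j,k)-F(i-1,j,k),\\
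    G(i,j,k)&=u(j,i)^{\T}B\,v(k,j),&\qquad \beta&=G(i,j,k)-G(i,j-1,k),\\
    H(i,j,k)&=u(k,j)^{\T}C\,v(i,k),&\qquad \gamma&=H(i,j,k)-H(i,j,k-1).
  \end{alignat*}
  Let $D$ be the finite set of all $(i,j,k)\in\Z^3$ with
  \begin{equation*}
    1\leq i+k\leq n+1,\qquad 1\leq j+i\leq m+1,\qquad 1\leq k+j\leq p+1.
  \end{equation*}
\end{definition}

Our scheme is the sum of the products $\alpha\beta\gamma$ over $D$.  The
definition is unchanged if we rotate $(i,j,k)$, $(A,B,C)$ and $(n,m,p)$
simultaneously.  We refer to this as cyclic symmetry.  Let us first count the
products.

\begin{lemma}\label{lem:count}
  The product $\alpha\beta\gamma$ is nonzero for at most $r(n,m,p)$ points of $D$.
\end{lemma}
\begin{proof}
  The map $(i,j,k)\mapsto(x,y,z)=(i+k,j+i,k+j)$ is a bijection from $D$ to the
  set of even points of $[1,n+1]\times[1,m+1]\times[1,p+1]$, where an integer
  point is called even if $x+y+z$ is even.

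  If $(x,y)=(n+1,1)$ or $(x,y)=(1,m+1)$, then both $F(i,j,k)$ and $F(i-1,j,k)$
  vanish by~\eqref{eq:vanish}, so $\alpha=0$.  By cyclic symmetry,
  $\alpha\beta\gamma=0$ whenever one of $x,y,z$ has its smallest value and
  another has its largest value.  All other points lie in one of the boxes
  \begin{equation*}
    Q=[1,n]\times[1,m]\times[1,p],\qquad Q'=Q+(1,1,1).
  \end{equation*}
  The even points of $Q'$ are the translates of the odd points of $Q$.  So the
  numbers of even points in $Q$ and in $Q'$ add up to $nmp$.  This counts twice
  the even points of $Q\cap Q'=[2,n]\times[2,m]\times[2,p]$.  Since the corner
  $(2,2,2)$ is even, there are $\lceil(n-1)(m-1)(p-1)/2\rceil$ of them.
\end{proof}

For example, if $n=m=p=2$, seven points $(i,j,k)$ remain.  They are $(1,1,1)$
and the rotations of $(0,1,1)$ and $(2,1,1)$.  These three points contribute
\begin{align*}
  (1,1,1)&\colon\quad (a_{1,1}+a_{2,2})(b_{1,1}+b_{2,2})(c_{1,1}+c_{2,2}),\\
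  (0,1,1)&\colon\quad -(a_{1,1}+a_{2,1})(b_{1,1}-b_{1,2})\,c_{2,2},\\
  (2,1,1)&\colon\quad (a_{2,1}-a_{2,2})\,b_{1,1}\,(c_{1,2}+c_{2,2}).
\end{align*}
The other four products arise from the last two by rotating the letters $a,b,c$.
This is a form of Strassen's algorithm.

\section{Correctness}\label{sec:correctness}

We will compare the scheme with a sum that can be deformed, without changing its
value, until a single term is left.  The objects to be deformed are functions
that rise from the zero matrix to the identity matrix.

\begin{definition}
  A \emph{ramp} of size $d$ is a function $X\colon\Z^2\to\Z^{d\times d}$ with
  $X(s,t)=0$ for $s+t\leq0$ and $X(s,t)=I$ for $s+t\geq d$.  We write
  \begin{equation*}
    X^+(s,t)=X(s,t)-X(s-1,t),\qquad X^-(s,t)=X(s-1,t)-X(s-1,t-1).
  \end{equation*}
\end{definition}

Note that $X^+(s,t)$ and $X^-(s,t)$ are zero unless $1\leq s+t\leq d+1$.

\begin{lemma}\label{lem:ramps}
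  For any ramps $X,Y,Z$ of sizes $n,m,p$ we have
  \begin{equation}\label{eq:ramps}
    \sum_{(i,j,k)\in D}\ \sum_{\sigma\in\{+,-\}}
    \tr\big(X^\sigma(i,k)\,A\,Y^\sigma(j,i)\,B\,Z^\sigma(k,j)\,C\big)=\tr(ABC).
  \end{equation}
\end{lemma}
\begin{proof}
  The summand vanishes outside $D$, so we may sum over all of $\Z^3$.  We first
  show that the sum does not change if we add a matrix $E$ to a single value
  $X(s,t)$ with $0<s+t<n$.  This adds $E$ to $X^+(s,t)$ and $X^-(s+1,t)$, and it
  subtracts $E$ from $X^+(s+1,t)$ and $X^-(s+1,t+1)$.  The sum therefore changes
  by $\tr(EASC)$, where
  \begin{equation*}
    S=\sum_{j\in\Z}\Big(\big(Y^+(j,s)-Y^+(j,s+1)\big)B\,Z^+(t,j)
    +Y^-(j,s+1)\,B\big(Z^-(t,j)-Z^-(t+1,j)\big)\Big).
  \end{equation*}
  In terms of $\lambda_j=Y(j,s+1)-Y(j,s)$ and $\mu_j=Z(t,j)-Z(t-1,j)$, the
  summand is
  \begin{equation*}
    (\lambda_{j-1}-\lambda_j)B\mu_j+\lambda_{j-1}B(\mu_{j-1}-\mu_j)
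    =\lambda_{j-1}B\mu_{j-1}-\lambda_jB\mu_j.
  \end{equation*}
  Since $\lambda_j=0$ for large $|j|$, we get $S=0$.  By cyclic symmetry, we may
  change single values of $Y$ and $Z$ as well.

  The left side of~\eqref{eq:ramps} involves only finitely many values of the
  ramps.  Changing these one at a time, we may assume that all three ramps equal
  $I$ whenever $s+t\geq1$.  Then $X^+(s,t)$ is $I$ for $s+t=1$ and zero
  otherwise, and $X^-(s,t)$ is $I$ for $s+t=2$ and zero otherwise.  The same
  holds for $Y$ and $Z$.  The equations $i+k=j+i=k+j=1$ have no integer
  solution, and the equations $i+k=j+i=k+j=2$ have exactly one.  So the sum
  consists of the single term $\tr(ABC)$.
\end{proof}

To connect this with the scheme, we use the differences
\begin{equation*}
  \delta_s=u(s,t)-u(s-1,t)=f_s-f_{s-1},\qquad
  \eps_t=v(s,t)-v(s,t-1)=e_{1-t}-e_{-t}.
\end{equation*}
Each of them depends on only one of the two arguments.

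\begin{lemma}\label{lem:potential}
  For every $d\geq1$ there is a ramp $X$ of size $d$ such that for
  $1\leq s+t\leq d+1$ we have
  \begin{equation*}
    X^+(s,t)=v(s,t)\,\delta_s^{\T},\qquad X^-(s,t)=\eps_t\,u(s-1,t)^{\T}.
  \end{equation*}
\end{lemma}
\begin{proof}
  Set $X(s,t)=I$ for $s+t>d+1$, and otherwise
  \begin{equation*}
    X(s,t)=\sum_{1-t\leq h\leq s}v(h,t)\,\delta_h^{\T}.
  \end{equation*}
  For $s+t\leq0$ the sum is empty.  For $s+t=d+1$ the index $h$ runs through a
  full period.  Over a period we have $\sum\delta_h=0$ and
  $\sum e_h\delta_h^{\T}=I$, because $e_0=0$ and $\delta_h=e_h$ for
  $1\leq h\leq d$.  Thus $X(s,t)=I$ in this case.  The last summand is then zero
  by~\eqref{eq:vanish}, so $X(s-1,t)=I$ too.  Hence $X$ is a ramp.

  The formula for $X^+$ is immediate.  Since $v(1-t,t-1)=0$, the sums for
  $X(s-1,t)$ and $X(s-1,t-1)$ may be taken over the same range, which gives
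  \begin{equation*}
    X^-(s,t)=\sum_{1-t\leq h\leq s-1}\eps_t\,\delta_h^{\T}
    =\eps_t\,(f_{s-1}-f_{-t})^{\T}=\eps_t\,u(s-1,t)^{\T}.\qedhere
  \end{equation*}
\end{proof}

\begin{theorem}\label{thm:main}
  For all $n,m,p\geq1$, the linear forms of Definition~\ref{def:scheme} satisfy
  \begin{equation*}
    \tr(ABC)=\sum_{(i,j,k)\in D}\alpha\beta\gamma.
  \end{equation*}
  Consequently, there is an $(n,m,p)$ matrix multiplication scheme over $\Z$ of
  rank at most $r(n,m,p)$.
\end{theorem}
\begin{proof}
  By the product rule for differences, we have $\alpha=\alpha_1+\alpha_2$,
  $\beta=\beta_1+\beta_2$ and $\gamma=\gamma_1+\gamma_2$ with
  \begin{alignat*}{2}
    \alpha_1&=\delta_i^{\T}A\,v(j,i),&\qquad \alpha_2&=u(i-1,k)^{\T}A\,\eps_i,\\
    \beta_1&=\delta_j^{\T}B\,v(k,j),&\qquad \beta_2&=u(j-1,i)^{\T}B\,\eps_j,\\
    \gamma_1&=\delta_k^{\T}C\,v(i,k),&\qquad \gamma_2&=u(k-1,j)^{\T}C\,\eps_k.
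  \end{alignat*}
  We sum~\eqref{eq:pan} over $D$ and begin with the cross terms.  Fix $i$ and
  $j$.  The values of $k$ with $(i,j,k)\in D$, if there are any, form the
  interval from $k_0=\max(1-i,1-j)$ to $k_1=\min(n+1-i,p+1-j)$.  Since
  $\alpha_1\beta_2$ does not depend on $k$, we get
  \begin{equation*}
    \sum_{k=k_0}^{k_1}\alpha_1\beta_2\gamma
    =\alpha_1\beta_2\big(H(i,j,k_1)-H(i,j,k_0-1)\big).
  \end{equation*}
  At $k=k_1$ we have $i+k=n+1$ or $k+j=p+1$, and at $k=k_0-1$ we have $i+k=0$ or
  $k+j=0$.  So both values of $H$ vanish by~\eqref{eq:vanish}.  By cyclic
  symmetry, the terms $\beta_1\gamma_2\alpha$ and $\gamma_1\alpha_2\beta$ also
  sum to zero.

  For the two remaining terms, let $X,Y,Z$ be the ramps of sizes $n,m,p$ from
  Lemma~\ref{lem:potential}.  Write out each product and move its last column
  vector to the front under a trace.  For $(i,j,k)\in D$ this gives
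  \begin{align*}
    \alpha_1\beta_1\gamma_1&=\tr\big(X^+(i,k)\,A\,Y^+(j,i)\,B\,Z^+(k,j)\,C\big),\\
    \alpha_2\beta_2\gamma_2&=\tr\big(X^-(i,k)\,A\,Y^-(j,i)\,B\,Z^-(k,j)\,C\big).
  \end{align*}
  By Lemma~\ref{lem:ramps}, these terms sum to $\tr(ABC)$.  The bound on the
  rank follows from Lemma~\ref{lem:count}.
\end{proof}

\section{Results}\label{sec:results}

Taking $n=m=p=5$ and $n=m=p=6$ in Theorem~\ref{thm:main} gives the bounds of
Moosbauer and Poole.

\begin{corollary}
  Over every ring, and in particular over every field, two $5\times5$ matrices
  can be multiplied with $93$ multiplications and two $6\times6$ matrices with
  $153$ multiplications, without using commutativity.
\end{corollary}

Like the schemes in~\cite{mp}, our square schemes are invariant under cyclic
permutation of the three factors.  We do not claim that they are equivalent to
those schemes, or that they have the additional $\Z_2$ symmetry that was imposed
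there in the search for $n=6$.

Table~\ref{tab:bounds} compares~\eqref{eq:bound} with some published bounds.
The formula reproduces several ranks that were found by separate searches, and
for some larger formats it is smaller than the cited values.  It is not optimal
in general.  For $4\times4$ matrices it gives $50$, while two levels of
Strassen's algorithm need only $49$.  For large $n$, recursion and Pan's
aggregation of three products~\cite{pa80,pa82} both do better.

\begin{table}[ht]
  \begin{tabular}{c|c|c}
    format & cited bound & $r(n,m,p)$\\\hline
    $(3,3,3)$ & $23$ \cite{la} & $23$\\
    $(4,5,6)$ & $90$ \cite{kw} & $90$\\
    $(4,5,7)$ & $104$ \cite{kw} & $104$\\
    $(5,5,5)$ & $93$ \cite{mp} & $93$\\
    $(5,5,6)$ & $110$ \cite{kw} & $110$\\
    $(5,5,7)$ & $127$ \cite{kw} & $127$\\
    $(5,6,6)$ & $130$ \cite{kw} & $130$
  \end{tabular}
  \qquad
  \begin{tabular}{c|c|c}
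    format & cited bound & $r(n,m,p)$\\\hline
    $(5,6,7)$ & $150$ \cite{kw} & $150$\\
    $(6,6,6)$ & $153$ \cite{mp} & $153$\\
    $(4,7,7)$ & $144$ \cite{kw} & $142$\\
    $(5,7,7)$ & $176$ \cite{kw} & $173$\\
    $(6,6,7)$ & $183$ \cite{kw} & $177$\\
    $(7,7,7)$ & $250$ \cite{se} & $235$\\
    $(9,9,9)$ & $486$ \cite{pe} & $473$
  \end{tabular}
  \medskip
  \caption{The bound of Theorem~\ref{thm:main} and the bounds in the cited papers.}
  \label{tab:bounds}
\end{table}

\section{Conclusion}

The bounds $93$ and $153$ are values of one formula, which holds for all formats
and over all rings.  Each factor in the scheme is a difference along one
coordinate direction.  This makes the cross terms of Pan's identity telescope,
and the remaining sum can be deformed into a single term.  Moosbauer and Poole
observed that their $5\times5$ and $6\times6$ schemes come close to beating the
exponent of Strassen's algorithm.  The next member of our family does beat it,
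since $\log_7 235<2.806<\log_2 7$.  It would be interesting to know whether the
corrections in the aggregation of three products can be removed in a similar way.

\end{document}
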